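# A short proof of the a priori error estimates for optimal control of the integral fractional Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the error estimate of D'Elia, Glusa and Otárola for box-constrained, linear-quadratic control of $(-\Delta)^s$, $0<s<1$. States are piecewise linear and controls piecewise constant on quasi-uniform meshes of a bounded Lipschitz domain. The control converges in $L^2$ with every order below $\min\{s+\frac12,1\}$ if, for instance, the desired state lies in $H^{1/2-s}$ and the forcing term in $L^2\cap H^{1/2-3s}$. The proof uses one comparison control and one contraction of the energy space, and it includes the required estimates for the state equation. For $s\le\frac16$ the original hypotheses suffice. For $s>\frac16$ a one-dimensional counterexample shows that the original hypothesis on the forcing term is too weak, and that our replacement is sharp up to an arbitrarily small loss.

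**AMS** 35R11, 49J20, 49M25, 65N15, 65N30.

## 1 Introduction

Solutions of fractional diffusion problems typically behave like $\operatorname{dist}(x,\partial\Omega)^s$ near the boundary, however smooth the data are. This layer limits the accuracy of finite element methods. In a control problem it appears in the state and in the adjoint state, and it passes to the control through a nonsmooth projection.

D'Elia, Glusa and Otárola [8] analyzed this effect for the integral fractional Laplacian. Their proof builds on Grubb's pseudodifferential regularity theory [12] and on finite element interpolation in fractional norms [1]. They establish $H^{\min\{s+1/2-\epsilon,1\}}$-regularity of the control by nonlinear interpolation and a case analysis in $s$. They then estimate the error with two auxiliary adjoint states and a four-term splitting of the control residual. Later work on semilinear [17, 18] and bilinear [4] problems also passes through regularity estimates for the control. An abstract quasi-best approximation theory is developed in [11].

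The setting is as follows. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain, and let $s\in(0,1)$, $\alpha>0$ and $a<b$. Given $f$ and $u_d$, one minimizes
$$J(u,z)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2\tag{1}$$
subject to
$$(-\Delta)^su=f+z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^n\setminus\Omega,\qquad a\le z\le b.\tag{2}$$

The main result of [8] is Theorem 11; all our references are to the arXiv version of October 2018. For smooth $\Omega$, quasi-uniform meshes and arbitrarily small $\epsilon>0$, it states that the piecewise constant optimal control $\bar z_h$ satisfies
$$\|\bar z-\bar z_h\|_{L^2}\lesssim h^{\min\{s+1/2,1\}-\epsilon}\big(\|\bar u\|_{H^{1/2-s-\epsilon}}+\|u_d\|_{H^{1/2-s-\epsilon}}+\|\bar z\|_{H^{\min\{s+1/2-\epsilon,1\}}}\big).\tag{3}$$
The forcing term is assumed to lie in $H^{\max\{-s,1/2-3s-\epsilon\}}(\Omega)$.

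This statement needs one correction. Step 2 of its proof applies the state error estimate with $\bar z$ in place of $f+\bar z$, and we show that (3) is false as printed for every $s>\frac16$. The appropriate hypothesis is $f\in H^{r_*}(\Omega)$, where
$$r_*=\begin{cases}\frac12-3s-\epsilon,&0<s\le\frac16,\\ 0,&\frac16<s<\frac12,\\ \frac12-s-\epsilon,&\frac12\le s<1.\end{cases}\tag{4}$$
Every $f\in L^2(\Omega)$ admitted in [8] satisfies it. Corollary 1 gives (3) on all bounded Lipschitz domains, with $\|f\|_{H^{r_*}}$ added to the parenthesis when $s>\frac16$. At $s=\frac16$ and $s=\frac12$ the $\epsilon$ in the power of $h$ becomes $2\epsilon$; at $s=\frac12$ this also happens in the proof in [8].

The proof rests on two devices.

1. *A comparison control.* We compare $\bar z_h$ with the truncated cell averages of $-\bar p/\alpha$, where $\bar p$ is the exact adjoint state. This function satisfies a variational inequality on the discrete admissible set exactly, so there is no control residual to split. For $s\ge\frac16$, Corollary 1 needs no regularity of $\bar z$ at all. For smaller $s$, a short induction below order $\frac12$ is enough.

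2. *A contraction.* Mollifying a function and pushing its support into $\Omega$ gives, after normalization, a contraction of the energy space. One doubling inequality for its powers yields both the regularity of the state and the Galerkin error. This replaces the pseudodifferential theory and the fractional interpolation estimates.

Both devices have antecedents. Adding two variational inequalities is the classical argument of Falk [10] and Hinze [13], and specially adapted comparison controls appear in [2, 16]. The regularity result, Proposition 1, is known. It follows from the work of Borthagaray and Nochetto [6] and of Borthagaray, Li and Nochetto [5], who adapted Savaré's method [21]; see [7] for another derivation of part of the range. From [5, 6, 21] we take the idea of comparing energies after an inward displacement, but we avoid their localized Besov norms and their iteration on the smoothness index. Our smoothing operator is of the type constructed by Ern and Guermond [9]. The doubling identity is the one behind Marchaud's inequality, and the threshold $\frac12$ arises much as in Kato's theorem on accretive operators [14].

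Section 2 treats the state equation and section 3 the continuous control problem. Section 4 proves the error estimates, including those of [8] for the variational discretization and for graded meshes. A reader who takes the estimates for the state equation as given, as [8] does, needs only Lemmas 3 and 4, Theorem 1 and Corollary 1. Section 5 contains the counterexample.

## 2 Notation and preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Constants hidden in $\lesssim$ may depend on $\Omega$, $s$, $\alpha$, the Sobolev exponents and the mesh regularity. They do not depend on the mesh size or the data.

### 2.1 Function spaces

For $\tau\in\mathbb R$, the space $H^\tau(\Omega)$ consists of restrictions of elements of $H^\tau(\mathbb R^n)$, and $\widetilde H^\tau(\Omega)$ is the closure of $C_0^\infty(\Omega)$ in $H^\tau(\mathbb R^n)$. We use the following standard facts [15, Chapter 3].

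- The spaces $H^{-\tau}(\Omega)$ and $\widetilde H^\tau(\Omega)$ are dual to each other.
- For $0<\tau<1$, the $H^\tau$-norms are equivalent to the Slobodeckij norms.
- For $0\le\tau<\frac12$, extension by zero is bounded from $H^\tau(\Omega)$ to $H^\tau(\mathbb R^n)$.

We also use real interpolation on $\mathbb R^n$ [3, Theorem 6.4.5], where $H^\tau=B^\tau_{2,2}$:
$$(B^{\tau_0}_{2,q_0},B^{\tau_1}_{2,q_1})_{\lambda,2}=H^{(1-\lambda)\tau_0+\lambda\tau_1},\qquad\tau_0\ne\tau_1,\quad0<\lambda<1,\quad 1\le q_0,q_1\le\infty.\tag{5}$$

### 2.2 The state equation

For $v,w\in H^s(\mathbb R^n)$ let
$$\mathcal A(v,w)=\frac{C(n,s)}2\iint\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,dx\,dy=\frac1{(2\pi)^n}\int|\xi|^{2s}\,\hat v\,\overline{\hat w}\,d\xi,$$
where $C(n,s)$ is the usual normalization constant. On $\widetilde H^s(\Omega)$, the norm $\|v\|_s=\mathcal A(v,v)^{1/2}$ is equivalent to that of $H^s(\mathbb R^n)$. For $g\in H^{-s}(\Omega)$, define $Sg\in\widetilde H^s(\Omega)$ by
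$$\mathcal A(Sg,v)=\langle g,v\rangle\qquad\forall v\in\widetilde H^s(\Omega).$$
Then $\|Sg\|_s\lesssim\|g\|_{H^{-s}(\Omega)}$, and $S$ is self-adjoint on $L^2(\Omega)$.

### 2.3 An inward smoothing operator

There is a smooth, compactly supported vector field $X$ such that $\Phi_t(x)=x+tX(x)$ satisfies
$$\operatorname{dist}(\Phi_t(x),\Omega)\ge2t\qquad\text{for }x\notin\Omega,\quad0<t\le t_0.\tag{6}$$
For a smooth domain, a large multiple of an extended outer normal will do.

For a Lipschitz domain, the cone property gives finitely many balls $B_j$ covering $\partial\Omega$ and vectors $e_j$ such that $x+t(e_j+y)\notin\Omega$ for $x\in2B_j\setminus\Omega$, $|y|\le2$ and small $t\ge0$. Take $X=\sum_j\chi_je_j$, where $\{\chi_j\}$ is a partition of unity near $\partial\Omega$ subordinate to $\{B_j\}$. If $x\notin\Omega$ is near $\partial\Omega$, then $\Phi_t(x)+ty$ is reached from $x$ by the steps $t\chi_j(x)(e_j+y)$, none of which enters $\Omega$. Away from $\partial\Omega$, (6) is clear.

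We decrease $t_0$ so that each $\Phi_t$ is a $2$-Lipschitz diffeomorphism. Since $D\Phi_t=I+O(t)$, a change of variables in the double integral gives a constant $c$ with $\|v\circ\Phi_t\|_s\le(1+ct)\|v\|_s$ for all $v\in H^s(\mathbb R^n)$. Fix $0\le\rho\in C_0^\infty(B(0,1))$ with integral one, put $\rho_t=t^{-n}\rho(\cdot/t)$, and define
$$M_tv=(1+ct)^{-1}(\rho_t*v)\circ\Phi_t,\qquad0<t\le t_0.$$

**Lemma 1 (inward smoothing).** *If $v\in\widetilde H^s(\Omega)$, then $M_tv$ is smooth, vanishes within distance $t/2$ of $\mathbb R^n\setminus\Omega$, and satisfies*
$$\|M_tv\|_s\le\|\rho_t*v\|_s\le\|v\|_s.\tag{7}$$
*For $0\le\tau\le1$ and $v\in H^\tau(\mathbb R^n)$,*
$$\|v-M_tv\|_{H^{\tau-1}(\mathbb R^n)}\lesssim t\,\|v\|_{H^\tau(\mathbb R^n)}.\tag{8}$$

*Proof.* The support property follows from (6). The choice of $c$ and the bound $|\hat\rho|\le1$ give (7).

The three factors of $M_t$ (convolution, composition and scaling) are uniformly bounded on $L^2$. By the fundamental theorem of calculus, each differs from the identity by $O(t)$ as a map $H^1\to L^2$. The same holds for their adjoints, the adjoint of composition being $v\mapsto|\det D\Phi_t^{-1}|\,v\circ\Phi_t^{-1}$. This gives (8) for $\tau=1$ and, by duality, for $\tau=0$. Interpolation gives the other values. $\square$

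We measure the effect of $M_t$ by the *energy defect*
$$D_t(u)=2\mathcal A(u,u-M_tu)=\|u-M_tu\|_s^2+\big(\|u\|_s^2-\|M_tu\|_s^2\big).\tag{9}$$

**Lemma 2 (energy defect).** *Let $0\le\theta<\frac12$, $g\in H^{\theta-s}(\Omega)$ and $u=Sg$. For $0<t\le t_0$,*
$$\|u-M_tu\|_s^2+\int|\xi|^{2s}\min\{1,|t\xi|^2\}\,|\hat u|^2\,d\xi\ \lesssim\ D_t(u)\ \lesssim\ t^{2\theta}\|g\|_{H^{\theta-s}(\Omega)}^2.\tag{10}$$

*Proof.* The first inequality follows from (9), (7) and
$$1-|\hat\rho(\xi)|^2=\iint\big(1-\cos(\xi\cdot(x-y))\big)\rho(x)\rho(y)\,dx\,dy\gtrsim\min\{1,|\xi|^2\}.$$

For the second, normalize $\|g\|_{H^{\theta-s}(\Omega)}=1$ and write $M=M_t$. Let $m\ge1$ and $v\in\widetilde H^s(\Omega)$. By (7), $\|v-M^mv\|_{H^s(\mathbb R^n)}\lesssim\|v\|_s$. Telescoping with (7) and (8) gives $\|v-M^mv\|_{H^{s-1}(\mathbb R^n)}\lesssim mt\|v\|_s$. Hölder's inequality on the Fourier side then yields
$$|\langle g,v-M^mv\rangle|\lesssim\|v-M^mv\|_{H^{s-\theta}(\mathbb R^n)}\lesssim(mt)^\theta\|v\|_s.\tag{11}$$

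Put $F_m=2\mathcal A(u,u-M^mu)$. Since $M^m$ is a contraction, the identity in (9), with $M^m$ in place of $M_t$, gives $\|u-M^mu\|_s^2\le F_m\le4\|u\|_s^2$. We now use $2(I-M^m)-(I-M^{2m})=(I-M^m)^2$ and apply (11) to $v=u-M^mu$:
$$2F_m-F_{2m}=2\langle g,(I-M^m)^2u\rangle\le C(mt)^\theta F_m^{1/2}.$$
The finite number $Q=\sup_{m\ge1}(mt)^{-2\theta}F_m$ therefore satisfies $2Q\le4^\theta Q+CQ^{1/2}$. As $4^\theta<2$, we get $Q\lesssim1$. Finally, $D_t(u)=F_1\le t^{2\theta}Q$. $\square$

**Proposition 1 (regularity of the state).** *For $0\le\theta<\frac12$,*
$$\|Sg\|_{H^{s+\theta}(\mathbb R^n)}\lesssim\|g\|_{H^{\theta-s}(\Omega)}.$$

*Proof.* The map $G\mapsto S(G|_\Omega)$ is bounded from $H^{-s}(\mathbb R^n)$ to $H^s(\mathbb R^n)$, which settles $\theta=0$. Let $0<\theta<\theta'<\frac12$. Use (10) with $\theta'$ and restrict the integral to $|\xi|\ge1/t$. This shows that the same map is bounded from $H^{\theta'-s}(\mathbb R^n)$ to $B^{s+\theta'}_{2,\infty}(\mathbb R^n)$. Apply (5) with $\lambda=\theta/\theta'$. $\square$

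## 3 The fractional optimal control problem

### 3.1 First order optimality conditions

Let $f,u_d\in H^{-s}(\Omega)$. If $u_d\notin L^2(\Omega)$, we read the tracking term in (1) as $\frac12\|u\|^2-\langle u_d,u\rangle$. The reduced cost is continuous and strongly convex, so it has a unique minimizer $\bar z$ in
$$\mathbb Z_{\rm ad}=\{z\in L^2(\Omega):a\le z\le b\}.$$
Set $\bar u=S(f+\bar z)$ and $\bar p=S(\bar u-u_d)$. The optimality condition is $(\bar p+\alpha\bar z,z-\bar z)\ge0$ for all $z\in\mathbb Z_{\rm ad}$. Equivalently [23, Chapter 2],
$$\bar z=\operatorname{proj}(-\bar p/\alpha),\qquad\operatorname{proj}(y)=\min\{b,\max\{a,y\}\}.\tag{12}$$

### 3.2 Regularity of the optimal variables

We fix $\vartheta=\frac12-\epsilon\in(0,\frac12)$ and consider data with
$$u_d\in H^{\vartheta-s}(\Omega),\qquad f\in H^r(\Omega),\qquad\max\{-s,\vartheta-3s\}\le r\le\vartheta-s.\tag{13}$$
The smallest $r$ allowed here is the one assumed in [8]. The next lemma serves only to show that the norms in Theorem 1 are finite.

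**Lemma 3 (regularity of the right-hand sides).** *Under (13),*
$$\|f+\bar z\|_{H^r(\Omega)}+\|\bar u-u_d\|_{H^{\vartheta-s}(\Omega)}\lesssim\|f\|_{H^r(\Omega)}+\|u_d\|_{H^{\vartheta-s}(\Omega)}+\|\bar z\|.$$

*Proof.* It suffices to bound $\bar z$ in $H^r(\Omega)$, because Proposition 1 then bounds $\bar u$ in $H^{r+2s}\subset H^{\vartheta-s}$. For $r\le0$ there is nothing to prove.

Let $r>0$, and suppose that $\bar z\in H^\tau(\Omega)$ with $0\le\tau\le r$. Two applications of Proposition 1 with $\theta=\tau+s$ give $\bar u-u_d\in H^\tau(\Omega)$ and then $\bar p\in H^{\tau+2s}(\Omega)$. The $1$-Lipschitz map $\operatorname{proj}$ does not increase Slobodeckij seminorms, so (12) gives $\bar z\in H^{\min\{\tau+2s,r\}}(\Omega)$, with the corresponding bound. Starting from $\tau=0$, we reach $r$ in finitely many steps. $\square$

## 4 Approximation of the fractional control problem

### 4.1 Finite elements for the state equation

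A curved domain is not a finite union of simplices, so we leave the cells near the boundary unspecified. Fix $\sigma\ge1$. A *quasi-uniform mesh* of size $h$ is a partition $\mathscr T$ of $\Omega$ into cells $T$ with $\operatorname{diam}T\le h$ and $|T|\ge h^n/\sigma$, in which the cells farther than $\sigma h$ from $\partial\Omega$ form a conforming simplicial mesh. In particular, $h\lesssim1$.

Let $\mathbb V_h\subset\widetilde H^s(\Omega)$ be a finite-dimensional space that contains the continuous piecewise linear functions supported on those simplices. This covers the usual spaces on polytopes, on curved meshes and on inscribed polytopes.

Let $S_hg\in\mathbb V_h$ be the Galerkin approximation of $Sg$, and put $E=S-S_h$. The operators $S_h$ are self-adjoint on $L^2(\Omega)$ and satisfy $\|S_hg\|_s\le\|Sg\|_s$. Galerkin orthogonality gives
$$\langle g',Eg\rangle=\mathcal A(Eg,Eg')\qquad\forall g,g'\in H^{-s}(\Omega).\tag{14}$$

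We need only integer-order interpolation theory. If $w\in C_0^\infty(\Omega)$ vanishes within distance $(\sigma+3)h$ of $\partial\Omega$, then its Scott–Zhang interpolant $w_h$ lies in $\mathbb V_h$ and satisfies [22]
$$\|w-w_h\|+h\|\nabla(w-w_h)\|\lesssim h^2\|w\|_{H^2(\mathbb R^n)}.$$
Hölder's inequality on the Fourier side turns this into $\|w-w_h\|_s\lesssim h^{2-s}\|w\|_{H^2(\mathbb R^n)}$.

**Proposition 2 (energy error on quasi-uniform meshes).** *For $0\le\theta<\frac12$,*
$$\|Eg\|_s\lesssim h^\theta\|g\|_{H^{\theta-s}(\Omega)}.$$
*If $s>\frac12$, then also $\|Eg\|_s\lesssim h^{1/2}\|g\|$.*

*Proof.* Let $u=Sg$ and $t=2(\sigma+3)h$. If $t>t_0$, stability suffices. Otherwise, we interpolate $w=M_tu$. By the chain rule and Poincaré's inequality on a fixed ball, $\|w\|_{H^2}\lesssim\|D^2(\rho_t*u)\|_{L^2}$. Hence
$$\|Eg\|_s^2\le\|u-w_h\|_s^2\lesssim\|u-M_tu\|_s^2+\int|\xi|^{2s}\,|t\xi|^{4-2s}|\hat\rho(t\xi)|^2\,|\hat u|^2\,d\xi\lesssim D_t(u).$$
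The last step uses $|\xi|^{4-2s}|\hat\rho(\xi)|^2\lesssim\min\{1,|\xi|^2\}$ and the first inequality in (10). The second inequality in (10) now gives the first assertion.

If $s>\frac12$, then (8) with $\tau=1$ and Proposition 1 with $\theta=1-s$ give $D_t(u)=2(g,u-M_tu)\lesssim t\|g\|^2$. $\square$

### 4.2 The semidiscrete and fully discrete schemes

We treat both schemes of [8] together. In the fully discrete scheme, $\Pi$ is the $L^2$-projection onto functions that are constant on each cell. In the semidiscrete, or variational, scheme [13], $\Pi$ is the identity. In either case, $\bar z_h$ minimizes $J(S_h(f+z),z)$ over
$$\mathbb Z_h=\{z\in\mathbb Z_{\rm ad}:\Pi z=z\}.$$
With $p_h(z)=S_h(S_h(f+z)-u_d)$, the minimizer is characterized by
$$(p_h(\bar z_h)+\alpha\bar z_h,z-\bar z_h)\ge0\qquad\forall z\in\mathbb Z_h.\tag{15}$$

**Lemma 4 (comparison).** *For both schemes, on any mesh,*
$$\|\bar z-\bar z_h\|\lesssim\|\bar p-\Pi\bar p\|+\|E(\bar u-u_d)\|+\|S_hE(f+\bar z)\|.\tag{16}$$

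*Proof.* Let $w=\operatorname{proj}(-\Pi\bar p/\alpha)\in\mathbb Z_h$ and $e=\bar z_h-w$. By (12),
$$\alpha\|\bar z-w\|\le\|\bar p-\Pi\bar p\|.$$
Since $\Pi e=e$, the definition of $w$ gives $(\bar p+\alpha w,e)=(\Pi\bar p+\alpha w,e)\ge0$. Adding (15) with $z=w$, we obtain
$$\alpha\|e\|^2\le(\bar p-p_h(\bar z_h),e)=(\bar p-p_h(w),e)-\|S_he\|^2.$$
Thus $\alpha\|e\|\le\|\bar p-p_h(w)\|$. The claim follows from the identity
$$\bar p-p_h(w)=E(\bar u-u_d)+S_hE(f+\bar z)+S_h^2(\bar z-w)$$
and the uniform boundedness of $S_h$ on $L^2(\Omega)$. $\square$

### 4.3 Error estimates on quasi-uniform meshes

For $s\le\frac12$, put $\beta=\min\{s,\vartheta\}$ and $\kappa=\min\{3s,\vartheta\}$. For $s>\frac12$, put $\beta=\kappa=\frac12$. Proposition 2 and the Aubin–Nitsche identity (14) give
$$\|E\phi\|_s\lesssim h^\beta\|\phi\|,\qquad\|Eg\|\lesssim h^\beta\|Eg\|_s.\tag{17}$$

**Theorem 1 (error estimate on quasi-uniform meshes).** *Let $\Omega$ be a bounded Lipschitz domain, let $s\in(0,1)$, and assume (13). On quasi-uniform meshes, both schemes satisfy*
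$$\|\bar z-\bar z_h\|\lesssim h^{\vartheta+\beta}\|\bar u-u_d\|_{H^{\vartheta-s}(\Omega)}+h^{\kappa+s+r}\|f+\bar z\|_{H^r(\Omega)}.\tag{18}$$

*Proof.* We bound the three terms in (16).

The first vanishes in the semidiscrete scheme. In the fully discrete scheme, since $\vartheta+\beta\le\min\{1,s+\vartheta\}$,
$$\begin{aligned}\|\bar p-\Pi\bar p\|^2&=\sum_{T\in\mathscr T}\frac1{2|T|}\iint_{T\times T}|\bar p(x)-\bar p(y)|^2\,dx\,dy\\&\lesssim\sup_{|y|\le h}\|\bar p-\bar p(\cdot+y)\|_{L^2(\mathbb R^n)}^2\lesssim h^{2(\vartheta+\beta)}\|\bar p\|_{H^{s+\vartheta}(\mathbb R^n)}^2.\end{aligned}$$
Proposition 1 bounds the last norm by $\|\bar u-u_d\|_{H^{\vartheta-s}(\Omega)}$.

The second term is $\lesssim h^{\vartheta+\beta}\|\bar u-u_d\|_{H^{\vartheta-s}(\Omega)}$ by (17) and Proposition 2.

For the third, let $g=f+\bar z$ and $\|\phi\|=1$. By (14) and Proposition 2,
$$(S_hEg,\phi)=\mathcal A(Eg,ES_h\phi)\lesssim h^{s+r}\|g\|_{H^r(\Omega)}\|ES_h\phi\|_s.$$
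It remains to show that $\|ES_h\phi\|_s\lesssim h^\kappa$. If $\kappa=\beta$, this follows from (17). Otherwise $\beta=s<\frac12$ and $\kappa\le3s$. Proposition 1 then bounds $S\phi$ in $H^{2s}\subset H^{\kappa-s}$, so Proposition 2 and (17) give
$$\|ES_h\phi\|_s\le\|ES\phi\|_s+\|EE\phi\|_s\lesssim h^\kappa+h^{3s}\lesssim h^\kappa.\qquad\square$$

**Corollary 1 (the rates of [8, Theorems 9 and 11]).** *Let $\Omega$ be a bounded Lipschitz domain and let $\epsilon>0$ be small. Let $u_d\in H^{1/2-s-\epsilon}(\Omega)$ and $f\in H^{r_*}(\Omega)$, with $r_*$ as in (4). On quasi-uniform meshes, both schemes satisfy*
$$\|\bar z-\bar z_h\|\lesssim h^{\min\{s+1/2,1\}-\epsilon}\big(\|\bar u\|_{H^{1/2-s-\epsilon}(\Omega)}+\|u_d\|_{H^{1/2-s-\epsilon}(\Omega)}+\|f+\bar z\|_{H^{r_*}(\Omega)}\big),$$
*with $2\epsilon$ in the power of $h$ if $s\in\{\frac16,\frac12\}$. All three norms are finite. For $s\le\frac16$ the last one may be omitted.*

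*Proof.* Take $r=r_*$ in Theorem 1 and Lemma 3. If $s\le\frac16$, then $r_*=\vartheta-3s$ and $0<\vartheta-s<\frac12$. Since $f+\bar z=(-\Delta)^s\bar u$ in $\Omega$ and extension by zero is bounded,
$$\|f+\bar z\|_{H^{r_*}(\Omega)}\lesssim\|\bar u\|_{H^{\vartheta-s}(\mathbb R^n)}\lesssim\|\bar u\|_{H^{\vartheta-s}(\Omega)}.\qquad\square$$

Since $r_*\le\min\{s+\frac12-\epsilon,1\}$, this gives (3) in the form announced in the introduction.

### 4.4 Error estimates on graded meshes

Lemma 4 also yields [8, Theorem 12]. Let $n=2$ and $s>\frac12$, and let $\Omega$ satisfy the exterior ball condition. Consider conforming, shape regular triangulations with $\operatorname{diam}T\approx h^2$ if $T$ touches $\partial\Omega$, and $\operatorname{diam}T\approx h\operatorname{dist}(T,\partial\Omega)^{1/2}$ otherwise. The usual piecewise linear space has dimension $N\approx h^{-2}|\log h|$.

In this subsection only, we import the two results on the state equation that [8] uses, namely [20, Proposition 1.1] and [1, Theorem 4.11]:
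$$\|Sg\|_{C^s(\mathbb R^n)}\lesssim\|g\|_{L^\infty(\Omega)},\qquad\|Eg\|_s\lesssim N^{-1/2}|\log N|\,\|g\|_{C^{1-s}(\overline\Omega)}.\tag{19}$$

**Theorem 2 (error estimate on graded meshes).** *In this setting, let $f,u_d\in C^{1-s}(\overline\Omega)$ and $\bar u_h=S_h(f+\bar z_h)$. Then $\bar z\in C^s(\overline\Omega)$ and*
$$\|\bar z-\bar z_h\|+\|\bar u-\bar u_h\|_s\lesssim N^{-1/2}|\log N|\big(\|f+\bar z\|_{C^{1-s}(\overline\Omega)}+\|u_d\|_{C^{1-s}(\overline\Omega)}\big).$$

*Proof.* By (19) and (12), the functions $\bar u$, $\bar p$ and $\bar z$ lie in $C^s\subset C^{1-s}$, and $\|\bar u\|_{C^{1-s}}\lesssim\|f+\bar z\|_{L^\infty}$. Hence (19) bounds the last two terms of (16). For the first term, Poincaré's inequality on each triangle and Proposition 1 give
$$\|\bar p-\Pi\bar p\|\lesssim h\|\bar p\|_{H^1}\lesssim N^{-1/2}|\log N|\,\|\bar u-u_d\|.$$
The estimate for the state follows from $\bar u-\bar u_h=E(f+\bar z)+S_h(\bar z-\bar z_h)$. $\square$

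## 5 A counterexample for rough forcing terms

This section is not used in the preceding proofs. It shows why the hypothesis on $f$ had to be changed.

Let $\Omega=(-1,1)$, $a=-1$, $b=1$ and $d=\operatorname{dist}(\cdot,\partial\Omega)$. We use uniform meshes of size $h=2^{-k}$ and the usual piecewise linear space. We need one consequence of the comparison principle and Hopf's lemma [19]: if $0\le g\in L^\infty(\Omega)$ and $g\not\equiv0$, then $c_1d^s\le Sg\le c_2d^s$ in $\Omega$, with $c_1,c_2>0$.

**Proposition 3 (loss of order).** *Let $-s\le r<0$ and*
$$s+\tfrac12+r<\gamma<\min\{s+\tfrac12,1\}.$$
*There is $f\in H^r(\Omega)$ such that, for $u_d=Sf$, one has $\bar z=0$ and $\sup_hh^{-\gamma}\|\bar z_h\|=\infty$.*

*Proof.* With $u_d=Sf$ we have $J(Sf,0)=0$, so $\bar z=0$. Suppose that $\|\bar z_h\|=O(h^\gamma)$ for every $f\in H^r(\Omega)$.

*Step 1: an upper bound for $ES1$.* The function
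$$G_h=p_h(\bar z_h)+\alpha\bar z_h=(S_h^2+\alpha)\bar z_h-S_hEf$$
is bounded in $L^2(\Omega)$ uniformly in $h$. Taking $z=\pm1$ in (15) gives $|(G_h,1)|\le\|G_h\|\,\|\bar z_h\|$. Therefore
$$\langle f,ES_h1\rangle=(S_hEf,1)=O(h^\gamma).$$
Choose $\epsilon$ so that $\vartheta+\beta\ge\gamma$. Stability, (17) and Proposition 2 give $\|EE1\|_s\lesssim\|E1\|\lesssim h^\gamma$. Hence $\langle f,ES1\rangle=O(h^\gamma)$ for every $f\in H^r(\Omega)$. By the uniform boundedness principle,
$$\|ES1\|_{H^{-r}(\mathbb R)}=O(h^\gamma).\tag{20}$$

*Step 2: a lower bound.* Write $e=ES1=S(S1)-S_h(S1)$. Applying the two-sided bound first to $1$ and then to $S1$ gives $c_1d^s\le S(S1)\le c_2d^s$. On the first cell $T=(-1,-1+h)$, the function $S_h(S1)$ is a multiple of $d$. For $0<\delta<1$ it therefore cancels on the left of
$$\int_{-1}^{-1+\delta h}e\,dx-\delta^2\int_Te\,dx\ge\frac{c_1\delta^{1+s}-c_2\delta^2}{1+s}\,h^{1+s}.$$
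For a small fixed $\delta$ the constant on the right is positive, so $\|e\|_{L^2(T)}\gtrsim h^{s+1/2}$.

Now restrict the Slobodeckij integral of order $-r$ to $x\in T$ and $y\in(-1-h,-1)$, where $e(y)=0$. This gives
$$\|e\|_{H^{-r}(\mathbb R)}\gtrsim h^r\|e\|_{L^2(T)}\gtrsim h^{s+1/2+r},$$
which contradicts (20). $\square$

**Remark 1 (consequences for (3)).** Let $s>\frac16$ and $r=\max\{-s,\frac12-3s\}$. Then $r<0$ and
$$s+\tfrac12+r=\max\{\tfrac12,1-2s\}<\min\{s+\tfrac12,1\},$$
so Proposition 3 applies. By Proposition 1, $\bar u=u_d=Sf\in H^{1/2-s}(\Omega)$. These data satisfy the hypotheses of [8, Theorem 11] for every $\epsilon$, and the right-hand side of (3) is finite. Nevertheless, (3) fails for small $\epsilon$.

The same argument applies to every larger $r<\min\{0,\frac12-s\}$. Thus, for $s>\frac16$, the exponent $r_*$ in (4) is sharp up to $\epsilon$.

## 6 Conclusion

On quasi-uniform meshes of a bounded Lipschitz domain, the error analysis reduces to two inequalities. The energy defect bound (10) gives the regularity of the state and its Galerkin error. The comparison bound (16) transfers these to the control. Together they yield the rates of [8] for both schemes and every $s\in(0,1)$, provided that $u_d\in H^{1/2-s-\epsilon}(\Omega)$ and $f\in H^{r_*}(\Omega)$. The condition on $f$ is the original one for $s\le\frac16$, and for larger $s$ it is necessary up to $\epsilon$.
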